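# Online Robust Control with Ensemble Oracles and Non-Convex Consistent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho, Le, Doyle and Yue control an unknown nonlinear system by passing models that fit the data to a robust design oracle. Their mistake bound is linear in the parameter dimension for convex consistent sets and exponential otherwise. They left open whether non-convex sets can be chased competitively. We show that they can, if the learner posits an *ensemble*, a distribution over consistent models, whose movement is measured in Wasserstein distance. A competitive rule for arbitrary nested closed sets exists exactly when the compact parameter space is doubling.

We then assume an oracle that is robust for ensembles, which is a stronger requirement than theirs. For every compact metric parameter space, we determine the worst-case number of mistakes of the best deterministic controller, up to universal constant factors in the bound and in the robustness margin. The answer is a variant of Talagrand's $\gamma_1$ functional. For an $n$-dimensional ball of radius $D\gg\rho$, margin $\rho$ and oracle mistake constant $M\ge2$, it is $\Theta(Mn(D/\rho)^{n/(n+1)})$. With a single-model oracle, exponentially many mistakes can be unavoidable. We do not claim computational efficiency.

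## 1 Introduction

This paper concerns online control with mistake guarantees (OC-MG), as posed by Ho, Le, Doyle and Yue [1]. A controller faces an unknown member of a large family of nonlinear systems, along one trajectory and under adversarial disturbances. It may violate its specification only a bounded number of times.

The solution in [1] joins a robust oracle $\pi$ to a procedure $\mathtt{SEL}$ that chases consistent models. It is efficient when the consistent parameters form convex sets. Nonlinear parametrizations, such as neural networks, destroy this convexity. The guarantee then degrades to a packing number of the parameter space.

We let $\mathtt{SEL}$ return a distribution over consistent models. This gives two results for arbitrary consistent sets in a compact parameter space:

- *Chasing guarantee:* ensembles can be competitive on every time interval if and only if the space is doubling. Single models cannot be, even in the plane (Theorem 2.5).
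- *Mistake guarantee:* given an oracle for ensembles, one geometric functional of the space determines the minimax number of mistakes, up to constants in the bound and the margin. The minimum is over deterministic controllers, and the maximum is over all systems with that parameter space (Theorems 2.6–2.8).

Some strengthening of the oracle is necessary, because the packing number is unavoidable with a single-model oracle. Section 3 gives three conditions under which ensemble oracles exist.

### 1.1 Problem Statement

The system is
$$x_{t+1}=f^*(t,x_t,u_t),\qquad f^*\in\bigcup_{\theta\in K}\mathbb T[\theta].$$
Here $(K,d)$ is a compact metric space. The set $\mathbb T[\theta]$ collects the dynamics that $\theta$ allows, including all admissible disturbances.

**Control objective.** Functions $\mathcal G_t(x,u)\in\{0,1\}$ flag the mistakes. We want to bound $\sum_t\mathcal G_t(x_t,u_t)$.

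**Consistent sets.** Let $\mathcal D$ be a collection of transitions. Then $P(\mathcal D)$ is the closure of the set of $\theta$ for which some member of $\mathbb T[\theta]$ reproduces $\mathcal D$. Write $P_t$ for the consistent set of the transitions up to $x_t$. These sets are nonempty, closed and decreasing. We assume nothing else about them.

**Notation.** $B(\theta,r)$ is a closed ball. A set is *$r$-separated* if its pairwise distances exceed $r$, and $N(K,r)$ is the largest size of such a set. The Hausdorff and 1-Wasserstein distances are $d_H$ and $W_1$. The *doubling dimension* is at most $n$ if every ball is covered by at most $2^n$ balls of half its radius. The letters $c,C$ denote universal positive constants.

### 1.2 Motivation and related work

*How much of online robust control depends on convexity?*

**Chasing.** The competitive selection in [1] is the Steiner point, analyzed by Bubeck et al. [3]. See [4] for recent progress on convex bodies. Ho [2] proves that consistent model chasing is exactly optimal for a scalar linear problem.

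Chasing arbitrary sets is a metrical task system. The classical randomized ratios [5, 6] grow with the number of points and are measured from the initial time. Our ratio for nested sets depends only on the dimension and holds on every interval. We borrow uniform resampling from [5], the use of a hierarchy from [6], and the greedy traffic shaper from network calculus [7].

**Mistake bounds.** Averaging over a version space goes back to the halving algorithm [8]. Given an ensemble oracle, halving on a net already yields a bound of order $M(\operatorname{diam}K/\rho)\log N(K,\rho/2)$. Hanneke, Livni and Moran [10] prove an analogue for Boolean Littlestone classes. Bullins et al. [15] bound a related online game using sequential fat-shattering, and chaining is familiar in online regression [14].

Our contribution is the exact order for each metric space. The proof uses perturbed leaders [11], the polynomial potential of [12], and Talagrand's greedy partitioning [13].

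**Nonlinear model classes.** Muehlebach, He and Jordan [17] obtain regret logarithmic in the number of models, under stochastic noise and persistent excitation. We assume neither. Proposition 3.2 adapts the local-search idea of Dong, Yang and Ma [16], and Proposition 3.3 parallels the certificate arguments of exact learning [9].

### 1.3 Overview of our approach

Measure the misfit between an ensemble $\mu$ and a set $P$ by
$$\operatorname{err}(\mu,P)=\int d(\theta,P)\,d\mu(\theta).$$

> **Algorithm 1** (margin $\rho$).
> 1. Obtain $\mu$ by showing $P_0=K$ to $\mathtt{SEL}$, and start the policy $\pi[\mu]$.
> 2. At each time $t$, compute $P_t$. If $\operatorname{err}(\mu,P_t)>\rho$, *reject* $\mu$: show $P_t$ to $\mathtt{SEL}$, obtain a new $\mu$ supported on $P_t$, and start $\pi[\mu]$.
> 3. Apply the input of the running policy, and return to step 2.

The oracle limits the mistakes between rejections. The procedure $\mathtt{SEL}$ limits the number of rejections, and needs to know only $(K,d)$ and $\rho$. Learning and control therefore remain separate design problems.

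## 2 Main result

### 2.1 Required conditions on procedure $\pi$

**Definition 2.1.** An *ensemble oracle* with margin $\rho$ and constant $M$ assigns a causal policy $\pi[\mu]$ to each probability measure $\mu$ on $K$, with the following property. Start $\pi[\mu]$ at any time and state. Every finite run whose transitions $\mathcal D$ satisfy $\operatorname{err}(\mu,P(\mathcal D))\le\rho$ contains at most $M$ mistakes.

For a point mass, this asks the policy to work when its parameter is within $\rho$ of the consistent set. That is the role of the uniformly robust oracle in [1].

### 2.2 Required conditions on procedure $\mathtt{SEL}$

**Definition 2.2.** An *ensemble rule* receives nonempty closed sets $P_0\supset P_1\supset\cdots$ online and returns probability measures $\mu_t$ supported on $P_t$. It is *$\gamma$-competitive* if, for every such sequence and all $s<t$,
$$\sum_{s<\tau\le t}W_1(\mu_\tau,\mu_{\tau-1})\le\gamma\,d_H(P_s,P_t).$$

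For point masses, this is the competitiveness inequality of [1].

**Definition 2.3.** The *rejection game* starts with $P=K$. In each round, the learner posts a probability measure $\mu$ on $K$. The adversary must then replace $P$ by a nonempty closed $P'\subset P$ with $\operatorname{err}(\mu,P')>\rho$. Let $S(K,\rho)$ be the largest number of rounds that the adversary can force.

The next quantity describes the value of this game. For a list $z_1,z_2,\dots$ in $K$, put $i(\theta,r)=\min\{i:d(\theta,z_i)\le r\}$.

**Definition 2.4.** A set $T\subset K$ has *$\rho$-cost at most $G$* if some list satisfies
$$\int_\rho^\infty\ln i(\theta,r)\,dr\le G\qquad\text{for all }\theta\in T.$$
Let $\Psi(K,\rho)$ be the least integer $b\ge1$ such that $K$ is a union of at most $b$ sets of $\rho$-cost at most $b\rho$.

The cost is a truncated form of Talagrand's $\gamma_1$. Listing a single net gives
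$$\Psi(K,\rho)\le1+\frac{\operatorname{diam}K}{\rho}\ln N(K,\rho).\tag{1}$$

### 2.3 Main results

#### 2.3.1 Chasing guarantees

**Theorem 2.5.** Let $K$ be a compact metric space.

1. If its doubling dimension is at most $n$, with $n\ge1$, there is a $Cn^2\ln^2(2n)$-competitive ensemble rule. Its total movement is at most $Cn\ln(2n)\operatorname{diam}K$.
2. If a $\gamma$-competitive ensemble rule exists, the doubling dimension is at most $(4\gamma+1)/\ln2$.
3. If $K$ contains a ball of a normed plane, no rule that returns point masses is competitive.

The best ratio thus lies between order $n$ and order $n^2\ln^2(2n)$. We do not close this gap. For the rejection game, the bounds match.

**Theorem 2.6.** For every compact metric space $K$ and every $\rho>0$,
$$c\,\Psi(K,32\rho)\le S(K,\rho)+1\le C\,\Psi(K,\rho/5).$$
The upper bound is attained by ensembles supported on the current set.

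#### 2.3.2 Mistake and safety guarantees

**Theorem 2.7.** Run Algorithm 1 with an ensemble oracle of margin $\rho$ and constant $M$.

1. With the rule of Theorem 2.6, it makes at most $CM\,\Psi(K,\rho/5)$ mistakes.
2. With a $\gamma$-competitive rule, it makes at most $M(2+\gamma\,d_H(P_s,P_t)/\rho)$ mistakes during any interval $[s,t]$.
3. Suppose also that every transition $z$ from $x$ to $x^+$ under $\pi[\mu]$ obeys $\|x^+\|\le\alpha\operatorname{err}(\mu,P(z))\|x\|+\beta$, where $\alpha\rho\le1/2$. With the rule of Theorem 2.6,
$$\|x_t\|\le\max\{1,2\alpha\operatorname{diam}K\}^{C\Psi(K,\rho/5)}\,\big(2^{-t}\|x_0\|+2\beta\big).$$

#### 2.3.3 Matching lower bounds

**Theorem 2.8.** Fix a compact metric space $K$, a margin $\rho>0$ and an integer $M\ge2$. There are control problems, with dynamics that are $1$-Lipschitz in $\theta\in K$, of each of the following kinds.

1. An ensemble oracle with margin $\rho$ and constant $M$ exists, yet every deterministic controller can be forced to make $cM\,\Psi(K,128\rho)$ mistakes.
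2. A single-model oracle with the same margin and constant exists, yet every deterministic controller can be forced to make $(M-1)N(K,8\rho)$ mistakes.

**Corollary 2.9.** Let $K$ lie in a ball of radius $D\ge\rho$ in an $n$-dimensional normed space. With an ensemble oracle,
$$C\,M\,n\,(D/\rho)^{n/(n+1)}$$
mistakes suffice. If $K$ is the whole ball, $D\ge8000\rho$ and $M\ge2$, this order is minimax optimal for deterministic controllers.

On the same ball, problems with only a single-model oracle can require $(M-1)(D/8\rho)^n$ mistakes. All results of this section are proved in the appendix.

## 3 Robust control oracles for ensembles

The first two constructions concern additive models
$$x_{t+1}=f_\theta(t,x_t,u_t)+w_t,\qquad\|w_t\|\le\eta.\tag{2}$$

**Design methods that accept averages.** An ordinary robust design suffices if it also applies to averaged models.

**Proposition 3.1.** In (2), assume $\sup\|f_\theta-f_{\theta'}\|\le d(\theta,\theta')$. Suppose that each averaged model $f_\mu=\int f_\theta\,d\mu$ has a policy making at most $M$ mistakes, from any initial time and state, under disturbances of size $\eta+\rho$. These policies form an ensemble oracle with margin $\rho$ and constant $M$.

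*Proof.* Each transition in $\mathcal D$ satisfies $\|x^+-f_\theta(t,x,u)\|\le\eta+d(\theta,P(\mathcal D))$. Integrating gives $\|x^+-f_\mu(t,x,u)\|\le\eta+\rho$. ∎

**Controllable systems.** The next construction makes no assumption on averaged models. It needs smoothness and small disturbances instead.

**Proposition 3.2.** In (2), use Euclidean norms and inputs in $\mathbb R^m$. Fix $r>0$, and assume that the family is compact under $d(\theta,\theta')=\min\{r,\sup\|f_\theta-f_{\theta'}\|\}$. Let each $f_\theta$ be $L$-Lipschitz in $x$. Fix a horizon $H$ and put $p=mH$.

For every initial time and state, let $F_\theta$ send $H$ inputs to the final undisturbed state. Assume that its Jacobian $J$ is $\Lambda$-Lipschitz and satisfies $JJ^\top\succeq\sigma^2I$, where $\Lambda,\sigma>0$. Suppose
$$\delta:=(\eta+r)(1+L+\dots+L^{H-1})\le\frac{\sigma^2}{256\,p\Lambda}.$$
Let the objective be $\|x_t-y_t\|\le10\delta$ at multiples of $H$, for any known waypoints $y_t$. Then an ensemble oracle exists with constant $1$ and margin $r/(p+3)$.

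*Proof.* The policy plans a block of inputs $v\in\mathbb R^p$ at each multiple of $H$. Call $v$ *agreed* if some point $z(v)$ satisfies
$$\mu\{\theta:\|F_\theta(v)-z(v)\|\le\delta\}\ge1-\tfrac1{p+3}.$$
If a block is completed within the margin, its endpoint is such a point. Indeed, Markov's inequality gives $d(\theta,P(\mathcal D))<r$ outside mass $1/(p+3)$, and these models have one-step residuals at most $\eta+r$.

If some $v$ is not agreed, play it. That block cannot be completed within the margin.

Otherwise, any $p+2$ values of $z$ are matched to within $\delta$ by a common model. Let $y$ be the next waypoint, suppose $\|z(v)-y\|\ge8\delta$, and let $e$ be the unit vector along $z(v)-y$. Put $h=2\sqrt{\delta/\Lambda}$.

Choose $\theta_0$ matching $z$ at $v$ and at its $p$ coordinate shifts by $h$. Choose $s$ with $J_{\theta_0}(v)s=-8\delta e$ and $\|s\|\le8\delta/\sigma$. Then choose $\theta_1$ matching $z$ at those $p+1$ points and at $v+s$. Finite differences give
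$$\|J_{\theta_0}(v)-J_{\theta_1}(v)\|\le\sqrt p\,(4\delta/h+\Lambda h)\le\sigma/4.$$
Consequently,
$$\|z(v+s)-z(v)+8\delta e\|\le2\delta+2\delta+32\Lambda\delta^2/\sigma^2<5\delta.$$
The distance to $y$ falls by at least $3\delta$. Iterating yields $v$ with $\|z(v)-y\|<8\delta$, which we play. A block completed within the margin ends within $2\delta$ of $z(v)$. So only the first waypoint of a run can be missed. ∎

**Necessity for reaching tasks.** For these tasks, every robust adaptive controller yields an ensemble oracle made of memoryless feedback laws.

**Proposition 3.3.** Let $\mathcal G_t=\mathbf 1[x\notin X^*]$, where no model can leave $X^*$. Suppose that some deterministic controller has the following property from every initial time and state. Each run of $V$ steps ends in $X^*$ whenever one $\theta$ satisfies $d(\theta,P(z))<r$ for all its transitions $z$. Then, for the metric $\min\{d,r\}$, there is an ensemble oracle of the form $u=\pi[\mu](t,x)$, with constant $V$ and margin $r/(V+1)$.

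*Proof.* Call a transition $z$ *allowed* if $\int\min\{d(\theta,P(z)),r\}\,d\mu\le r/(V+1)$. Runs within the margin use only allowed transitions. By Markov's inequality and a union bound, any $V$ allowed transitions share a $\theta$ as in the hypothesis.

Let $R_0=\mathbb N\times X^*$. Form $R_{k+1}$ by adding to $R_k$ each $(t,x)$ that has an input whose allowed successors all lie in $R_k$. From outside $R_V$, allowed transitions could avoid $X^*$ for $V$ steps against any controller. Hence $R_V$ contains every pair. At each $(t,x)$, use the input that first admitted it. ∎

By Theorem 2.7 and (1), Algorithm 1 then makes at most $CV^2\big(1+\ln N(K,r/(5V+5))\big)$ mistakes.

## 4 Chasing non-convex consistent sets

### 4.1 A competitive rule

The rule maintains a random chain of ever finer approximations to a consistent point. Repairing every scale at once could cause a large movement after a small change in the set. We therefore postpone repairs according to a shared budget.

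Assume $\operatorname{diam}K>0$, and skip steps at which the set does not change. Write $\Delta(s,t)=d_H(P_s,P_t)$. This quantity is subadditive and grows with the interval. Set
$$R=30n\ln(2n),\qquad h=1+n\ln(20R),\qquad r_k=R^{-k}\operatorname{diam}K.$$
Then $R\ge2(1+h)$.

**Chains.** Let $N_k$ be a maximal $r_k$-separated set, so $N_0$ is a single point. The *children* of $a\in N_{k-1}$ are the points of $N_k$ within $5r_{k-1}$ of $a$. There are at most $(20R)^n$ of them. A point $a\in N_k$ is *fresh* at time $t$ if $d(a,P_t)\le r_k$, and *stale* otherwise.

The rule keeps a random chain $a_0,a_1,\dots$, in which $a_k$ is a child of $a_{k-1}$. It returns the law $\mu_t$ of $\lim_ka_k$. A *redraw at level $k$* replaces $a_k$ by a uniform fresh child of $a_{k-1}$, and then replaces $a_{k+1},a_{k+2},\dots$ in the same way. The initial chain is produced by a redraw at level $1$.

**Budget.** Define the *work* $w_{t,k}=r_k\Pr(\text{redraw at level }k\text{ at time }t)$. We maintain
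$$\sum_{s<\tau\le t}\ \sum_{k:\,r_k\ge\Delta(s,t)}w_{\tau,k}\le2h\,\Delta(s,t)\qquad\text{for all }s<t.\tag{3}$$
At each time $t\ge1$:

1. Among the levels with $r_k<\Delta(t-1,t)$, redraw at the coarsest stale one, if there is one.
2. Visit the remaining levels $k\ge1$ from finest to coarsest. If $a_k$ is stale, redraw with probability $p_{t,k}$. This is the largest number in $[0,1]$ for which the work assigned so far satisfies (3).

The numbers $p_{t,k}$ and the measures $\mu_t$ are deterministic functions of the sets seen so far.

### 4.2 An optimal rule for the rejection game

We describe the rule for margin $5\rho$. Let $b=\Psi(K,\rho)$, and take the pieces of Definition 2.4, each with its list.

**Within a piece $T$.** Put $G=b\rho$ and $s_j=2^j\rho$. Let $J$ be least with $s_J\ge3G$. With independent standard exponential variables $E_{j,i}$, define
$$\xi(\theta)=\sum_{j=1}^Js_j\,E_{j,\,i(\theta,s_j)}.$$
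Since $i(\theta,s_1)\le e^{G/\rho}$, only finitely many index vectors occur. For nonempty $A\subset T$, fix one representative in $A$ of each vector that occurs there. Let $\mu_A$ be the law of the representative that maximizes $\xi$.

The Steiner point averages the maximizers of a random linear function. Here $\xi$ plays the part of that function.

**Across pieces.** A piece $T_i$ is *alive* if it meets the current set $P$. When $A=P\cap T_i$ shrinks to a nonempty $A'$, charge that piece
$$c_i=\frac1\rho\int\big(d(\theta,A')-4\rho\big)_+\,d\mu_A(\theta).$$
Let $\ell_i$ be its cumulative charge, and put $U=112b$. Choose $\lambda<\min_i\ell_i$ so that the weights $p_i=U/(\ell_i-\lambda)^2$ sum to one, with $i$ ranging over the alive pieces. Post $\mu=\sum_ip_i\,\mu_{P\cap T_i}$.

## 5 Examples

### 5.1 Triangular systems with nonlinear parameters

Consider
$$x_i^+=x_{i+1}+g_i(x_1,\dots,x_i;\theta)+w_i,\qquad i=1,\dots,q,$$
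where $x_{q+1}=u$ and $\|w\|_\infty\le\eta$. Assume that each $g_i$ is $L$-Lipschitz in $x$ for the sup norm, and $1$-Lipschitz in $\theta$ uniformly in $x$. Let $\theta$ range over an $n$-dimensional ball of radius $D\ge\rho$.

Averages of these systems have the same form. For any of them, the undisturbed prediction of $x_1$ after $q$ steps is the current input plus a function of the current state. Choose the input so that this prediction equals a known reference. Under disturbances of size $\eta+\rho$, the tracking error after the first $q$ steps is at most
$$\varepsilon=(\eta+\rho)\sum_{i=0}^{q-1}(1+L)^i.$$
By Proposition 3.1 and Corollary 2.9, the error exceeds $\varepsilon$ at most $Cqn(D/\rho)^{n/(n+1)}$ times.

### 5.2 Underactuated systems

Take any $N$ systems that satisfy Proposition 3.2. They may have different input directions, need not be affine in the input, and need share no Lyapunov function. By Theorem 2.7 and (1), Algorithm 1 misses at most $CmH(1+\ln N)$ waypoints over the infinite horizon.

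## Appendix A. Proofs of the main results

### A.1 Theorem 2.5

We analyze the rule of Section 4.1 on a fixed sequence of sets. Before step 2 at time $t$, inequality (3) holds. This follows from (3) at time $t-1$, because $\Delta(s,t)\ge\Delta(s,t-1)$ and the work of step 1 is not counted.

**Lemma A.1.** Consider a time interval on which the rule is well defined. Let $X_j$ be the expected number of redraws at level $j$ in it. For every $k\ge1$,
$$\sum_{j\ge k}r_jX_j\le2h\,r_k\Big(1+\sum_{i<k}X_i\Big).$$

*Proof.* Consider a period without redraws at levels coarser than $j$. The parent $a_{j-1}$ is fixed, and its children turn stale in a deterministic order. Suppose a redraw chooses among $m$ children and picks the $i$-th from last in that order. The next redraw in the period then has at most $i-1$ choices.

By induction, the expected number of redraws in the period is at most $1+\frac12+\dots+\frac1m\le h$. Therefore $X_j\le h(1+\sum_{i<j}X_i)$. The quantity in parentheses grows by a factor of at most $1+h\le R/2$ per level. Summing the geometric series proves the claim. ∎

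**Lemma A.2.** The rule is well defined. After each step $t$, almost surely $d(a_k,P_t)\le3r_k$ for all $k$.

*Proof.* A point of $N_k$ within $4r_k$ of $P_t$ has a fresh child. This settles time $0$. Assume the claim at time $t-1$. Each parent used at time $t$ is either fresh or has $r_k\ge\Delta(t-1,t)$. In both cases it is within $4r_k$ of $P_t$, so step $t$ is well defined.

Suppose that, with positive probability, $a_k$ equals a stale point $a$ after step $t$. Let $t_0<t$ be the last time at which $a$ was fresh. Stale points are never drawn, so $a$ was retained, with positive probability, at every step $\tau\in(t_0,t]$.

At each such step, level $k$ was handled in step 2 with $p_{\tau,k}<1$. Hence (3) was tight on some interval $(s_\tau,\tau]$ with $\Delta(s_\tau,\tau)\le r_k$. That constraint also counts every coarser level, so no coarser redraw occurred at time $\tau$. By Lemma A.1, the total work during $(t_0,t]$ is at most $2hr_k$.

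Start from $t$ and follow the map $\tau\mapsto s_\tau$ until it reaches or passes $t_0$. All intervals but the last are disjoint, tight and contained in $(t_0,t]$. Their $\Delta$-lengths therefore sum to at most $r_k$. The last has $\Delta$-length at most $r_k$. Thus $\Delta(t_0,t)\le2r_k$, and $d(a,P_t)\le3r_k$. ∎

*Part 1.* Lemma A.2 places $\lim_ka_k$ in $P_t$. The limit is within $10r_{k-1}$ of $a_{k-1}$, so a redraw at level $k$ moves it by at most $20Rr_k$. Wasserstein movement is therefore at most $20R$ times the work.

Fix $s<t$ and write $\Delta=\Delta(s,t)$. Let $k$ be the coarsest level with $r_k<\Delta$. By (3), the work at levels $i<k$ is at most $2h\Delta$, so $\sum_{i<k}X_i\le2h\Delta/r_{k-1}$. By Lemma A.1, the remaining work is at most
$$2hr_k\,(1+2h\Delta/r_{k-1})\le4h\Delta.$$
The movement is at most $120Rh\,\Delta$. Lemma A.1 with $k=1$ also bounds the total movement by $40h\operatorname{diam}K$.

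*Part 2.* Take a maximal $r$-separated subset of a ball of radius $2r$, with $m$ points. Present it, and repeatedly delete the point of largest mass. The movement is at least $r(\frac12+\dots+\frac1m)\ge r(\ln m-1)$. The Hausdorff distance is at most $4r$. Hence $\ln m\le4\gamma+1$, and $m$ balls of radius $r$ cover the original ball.

*Part 3.* A planar unit ball contains an $\varepsilon$-separated set of at least $\varepsilon^{-2}$ points. Repeatedly deleting the selected point forces movement at least $\varepsilon^{-1}-\varepsilon$. The Hausdorff distance is at most $2$. Let $\varepsilon\to0$. ∎

### A.2 Theorem 2.6: upper bound

We use the notation of Section 4.2.

**Lemma A.3.** The cumulative charge of each piece is at most $U$.

*Proof.* The cost bound gives $d(\theta,z_1)\le\rho+G/\ln2\le3G$ on $T$. Thus $\operatorname{diam}T\le2s_J$. Also $s_J<6G$.

Put $W(A)=\mathbb E\max_A\xi\ge0$. A union bound gives $\mathbb E\sup_i(E_{j,i}-2\ln i)\le2$. Since $i(\theta,r)$ is nonincreasing in $r$, we have $\sum_js_j\ln i(\theta,s_j)\le2G$. Consequently,
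$$W(T)\le4G+2\sum_js_j\le28G.$$

Now let $A'\subset A$ be nonempty, and let $a$ be a representative with $d(a,A')>4\rho$. Choose $j\le J$ with $2s_j<d(a,A')\le4s_j$. No point of $A'$ uses the variable $E=E_{j,i(a,s_j)}$.

Condition on all other variables. Up to a null set, the event that $a$ is the maximizer is empty or has the form $\{E>e_0\}$, with $e_0\ge0$. On this event,
$$\max_A\xi-\max_{A'}\xi\ge s_j(E-e_0).$$
By memorylessness, the right side has conditional mean $s_j\ge d(a,A')/4$. Summing over $a$ shows that the charge is at most $4(W(A)-W(A'))/\rho$. These bounds telescope to at most $112G/\rho=U$. ∎

With $i$ ranging over the alive pieces, define
$$\Phi=\max_{\lambda<\min_i\ell_i}\Big(\lambda-\sum_i\frac U{\ell_i-\lambda}\Big).$$
The maximizer is the $\lambda$ used by the rule. Lemma A.3 gives $\Phi\le U$, and the choice $\lambda=-U$ gives $\Phi\ge-2U$.

Put $g_i=\ell_i-\lambda$. Some weight is at least $1/U$, so $\min_ig_i\le U$. Hence every $g_i\le2U$, and $p_ig_i=U/g_i\ge1/2$.

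Consider a rejection at margin $5\rho$, and keep $\lambda$ fixed. If a piece dies, $\Phi$ rises by at least $1/2$. Otherwise $\sum_ip_ic_i>1$, and $\Phi$ rises by at least
$$\sum_i\frac{p_ig_ic_i}{g_i+c_i}\ge\frac12\sum_i\min\Big\{p_ic_i,\frac12\Big\}\ge\frac14.$$
Therefore $S(K,5\rho)\le12U=1344\,\Psi(K,\rho)$. ∎

### A.3 Theorem 2.6: lower bound

Rescale so that $\rho=1$, and write $S=S(K,1)$. In this subsection $r_j=4^{j+1}$. For nonempty $A\subset K$, define $\tau_0(A)=0$ and
$$\tau_j(A)=\max\Big\{r_j\ln m+\min_{i\le m}\tau_{j-1}(H_i)\Big\}.$$
The maximum is over $m\ge1$ and nonempty *clusters* $H_1,\dots,H_m\subset A$ at pairwise distance at least $r_j$. By compactness, $\tau_j$ takes finitely many values. It is nondecreasing in both $A$ and $j$.

A single set may have too few clusters to sustain many rounds. The next lemma overcomes this by playing on several sets in parallel.

**Lemma A.4.** Let $j\ge1$ and $k=r_j$. If $A_1,\dots,A_k$ are at pairwise distance at least $r_j$, then $\min_i\tau_j(A_i)\le9S$.

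*Proof.* In each $A_i$, the adversary keeps a level $l\le j$ and $m$ clusters at pairwise distance at least $r_l$. The *potential* of the set is $r_l\ln m$ plus the least $\tau_{l-1}$ of its clusters. Initially it is $\tau_j(A_i)$.

When one cluster remains, the adversary replaces it by an optimal family at the next lower level. This preserves the potential. A set that reaches level $0$ has potential zero and is discarded before the next round. Thus every active set has $m\ge2$ and $r_l\ge16$.

Given $\mu$, assign each point of $K$ to a nearest active cluster. Let $\mu_i$ be the mass assigned to $A_i$. To *attack* $A_i$, delete its $q=\lceil4m/r_l\rceil\le m/2$ heaviest clusters. Put $\delta_i=r_lq/m\in[4,r_j/2]$.

An attack lowers the potential by at most $2\delta_i$. Points assigned to a deleted cluster are at distance at least $r_l/2$ from all survivors. The attack therefore contributes at least $\mu_i\delta_i/2$ to the error.

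Suppose $k'$ sets are active. Attack them in decreasing order of $\mu_i$, until the sum of their $\delta_i$ first reaches $4k'$. Every $\delta_i$ is at least $4$, and the excess $\sum(\delta_i-4)$ is at least four times the number of unattacked sets. These sets are the lightest, so
$$\sum_{\text{attacked}}\mu_i\delta_i\ge4\sum_{\text{active}}\mu_i=4.$$
The closure of the surviving clusters is thus a legal reply, with error at least $2$. The total potential falls by at most $2(4k+r_j/2)=9k$ per round. It starts at no less than $k\min_i\tau_j(A_i)$, and play continues until it is zero. ∎

Split an $r_j$-separated set into $r_j$ groups of equal size, ignoring any remainder. Lemma A.4 gives
$$r_j\ln\big\lfloor N(K,r_j)/r_j\big\rfloor\le9S\qquad\text{if }j\ge1\text{ and }N(K,r_j)\ge r_j.\tag{4}$$

**Lemma A.5.** If $\operatorname{diam}A\le8r_j$, then $A$ has $32$-cost at most $15r_j+32\tau_j(A)$, for a list contained in $A$.

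*Proof.* For $j=0$, one point suffices. Otherwise, partition $A$ successively at levels $l=j,\dots,1$.

To split a cell $Q$ at level $l$, start with $Q_1=Q$. Choose a center $y_i\in Q_i$ that maximizes $\tau_{l-1}(H_i)$, where $H_i=Q_i\cap B(y_i,r_l)$. Give the label $i$ to the new cell $Q_i\cap B(y_i,2r_l)$, and remove it to obtain $Q_{i+1}$. The $H_i$ are at pairwise distance at least $r_l$, and their values are nonincreasing. Hence
$$\tau_l(Q)\ge r_l\ln i+\tau_{l-1}(H_i).$$

Fix $\theta\in A$. Let $A^l$ be its cell at level $l$, with label $i_l$, and put $A^{j+1}=A$. Define $v_l=\tau_l(A^{l+1})$ and $v_0=v_{-1}=0$.

For $l\ge2$, the cell $A^{l-1}$ has diameter at most $r_l$. The greedy choice at level $l$ then gives $\tau_{l-1}(H_{i_l})\ge\tau_{l-1}(A^{l-1})\ge v_{l-2}$. Thus $v_l\ge r_l\ln i_l+v_{l-2}$ for all $l$, and
$$\sum_{l=1}^jr_l\ln i_l\le2\tau_j(A).$$

Give the center of $A^l$ the weight $\omega=\prod_{l'=l}^j(4i_{l'}^2)^{-1}$. All weights together sum to less than $0.7$. List any point of $A$ first, followed by the centers in decreasing order of weight. A center of weight $\omega\le1/4$ has position at most $1+0.7/\omega\le1/\omega$.

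For $r\in[2r_l,8r_l)$, use the center of $A^l$. For $r\ge8r_j$, use the first point. Then
$$\int_{32}^\infty\ln i(\theta,r)\,dr\le\sum_{l=1}^j6r_l\sum_{l'=l}^j\ln(4i_{l'}^2)\le8\sum_{l=1}^jr_l\ln(4i_l^2)\le15r_j+32\tau_j(A).\qquad∎$$

*Completing the proof.* Let $J$ be least with $r_J\ge13(S+1)$, so $r_J\le52(S+1)$. By (4), $N(K,r_J)<2r_J$.

For $j<J$, call $y$ *$j$-heavy* if $\tau_j(B(y,4r_j))>9S$. Call every point $J$-heavy. No point is $0$-heavy. For $1\le j<J$, Lemma A.4 shows that a $9r_j$-separated set of $j$-heavy points has fewer than $r_j$ elements. So for every $1\le j\le J$, the $j$-heavy points are covered by $2r_j$ balls of radius $9r_j$.

Fix $0\le j<J$, and write $r=r_{j+1}$ and $E=e^{9S/r}$. Let $K_j$ consist of the points that are $(j+1)$-heavy but not $j$-heavy. The sets $K_j$ cover $K$.

By (4), a maximal $r$-separated subset of $K_j$ has at most $2rE$ points. Divide it into at most $4r$ groups, each of size at most $\lceil E\rceil$ and contained in one ball of radius $9r$. Each group defines a piece, the union of the balls $B(y,r)$ around its members. The piece has diameter at most $20r$.

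By Lemma A.5, each of these balls has $32$-cost at most $15r_j+288S$. Interleaving their lists multiplies positions by at most $2E$, and the first point serves for all radii above $20r$. The piece therefore has $32$-cost at most
$$20r\ln(2E)+15r_j+288S\le C(S+1).$$
There are at most $\sum_{j<J}4r_{j+1}\le C(S+1)$ pieces in all. Hence $\Psi(K,32)\le C(S+1)$. ∎

### A.4 Theorem 2.7

Suppose one ensemble $\mu$ is used during $[s,t]$. The consistent set of that run contains $P_t$, and $\operatorname{err}(\mu,P_t)\le\rho$. The run therefore has at most $M$ mistakes. Rejections are legal moves in the rejection game, so Theorem 2.6 gives part 1.

If $\mu$ is rejected in favor of $\mu'$ at time $t$, then $W_1(\mu,\mu')\ge\operatorname{err}(\mu,P_t)>\rho$. A competitive rule thus has at most $1+\gamma d_H(P_s,P_t)/\rho$ rejections in $(s,t]$. This gives part 2.

For part 3, write $\|x_{t+1}\|\le\kappa_t\|x_t\|+\beta$. We may take $\kappa_t=1/2$ unless a rejection occurs at time $t+1$, in which case we take $\kappa_t=\alpha\operatorname{diam}K$. Iterate, and use the bound on the number of rejections. ∎

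### A.5 Theorem 2.8

Let $Y$ be a finite $\rho$-net of $K$. For nonempty $A\subset Y$, put $\varphi_A=(d(\cdot,A)-\rho)_+$, which is $1$-Lipschitz.

The input $u_t$ is a probability vector on $Y$, and the disturbance $w_t$ is a nonempty subset of $Y$. Call the positive multiples of $M-1$ *test times*. The state $(p,A,e)$ evolves by
$$p_{t+1}=u_t,\qquad A_{t+1}=w_t,\qquad
e_{t+1}=\begin{cases}\varphi_{A_t}(\theta)-\int\varphi_{A_t}\,dp_t&\text{at test times},\\ e_t&\text{otherwise}.\end{cases}$$
A mistake means $|e_t|>2\rho$.

**The oracle.** Let $\pi[\mu]$ always play the image of $\mu$ under rounding to $Y$. Consider a run within the margin, and a test completed in it after its first step. All consistent parameters give the same value of $\varphi_{A_t}$. The $\mu$-average of $\varphi_{A_t}$ is within $\rho$ of that value, and rounding adds at most $\rho$. Hence $|e_{t+1}|\le2\rho$. Only the first $M$ times of the run can be mistakes.

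**The adversary.** Start with $e_0=3\rho$. Just before each test time, treat the input $u$ as a move in the rejection game with margin $4\rho$. Let $P'$ be the adversary's reply, and choose the disturbance
$$A=\{y\in Y:d(y,P')\le\rho\}.$$
Then $\varphi_A$ vanishes on $P'$, and $\varphi_A\ge d(\cdot,P')-2\rho$. Every $\theta\in P'$ produces the same value $e<-2\rho$, which causes $M-1$ mistakes. At other times, use the disturbance $Y$.

When the game ends, choose $\theta$ in its final set. This parameter reproduces all observations. Since the controller is deterministic, the disturbance sequence can be fixed in advance. Counting the initial mistakes, the total is at least
$$(M-1)\big(S(K,4\rho)+1\big)\ge cM\,\Psi(K,128\rho).\tag{5}$$

For part 2, restrict the inputs to point masses. Playing the net point nearest to the posited parameter is a single-model oracle with the same margin and constant. The adversary starts with a largest $8\rho$-separated set and repeatedly deletes the point nearest to the input. All remaining points are more than $4\rho$ from that input. The same argument now applies for $N(K,8\rho)-1$ rounds. ∎

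### A.6 Corollary 2.9

Let $T\subset K$ lie within distance $r$ of one of its points. List that point, followed by maximal $2^{-j}r$-separated subsets of $T$ for $j=1,2,\dots$. Comparing volumes gives $i(\theta,s)\le(Cr/s)^n$ for $s<r$. So $T$ has cost at most $Cnr$.

Put $r=3D(\rho/D)^{1/(n+1)}$. If $r\le D$, cover $K$ by $(3D/r)^n=(D/\rho)^{n/(n+1)}$ such pieces. Otherwise use one piece, of cost at most $CnD\le Cnr$. In both cases $\Psi(K,\rho)\le Cn(D/\rho)^{n/(n+1)}$. Theorem 2.7 gives the upper bound.

For the lower bound, rescale so that $4\rho=1$, which gives $D\ge2000$. Let $r$ be the largest number of the form $4^{j+1}$ not exceeding $D^{n/(n+1)}/e$. Then $r\ge16$. By volume,
$$N(K,r)/r\ge D^n/r^{n+1}\ge e^{n+1}.$$
Inequality (4) gives $S(K,1)\ge nr/9\ge c\,nD^{n/(n+1)}$. Substituting into the left side of (5) completes the proof. ∎
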